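# Decoder regularity for POD-DL-ROMs: a sharp threshold for exact latent representations of solution maps with more than one derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity estimates of Brivio, Fresca, Franco and Manzoni for POD-DL-ROMs assume that the reduced solution manifold is reproduced exactly by a decoder with $n$ inputs and a large number $s$ of derivatives. We determine the supremum of the admissible values of $s$, in the worst case over parameter-to-solution maps of Hölder regularity $r>1$ on a $d$-dimensional box, for every $n\ge d$. For integer $r\ge2$ it equals
$$\max\{r,\ r-2+n/d\}.$$
We obtain the threshold for every real $r>1$ and every prescribed Hölder exponent of the latent coordinates. For Lipschitz latent coordinates it equals $r$, whatever the value of $n$. Below the threshold, one choice of latent coordinates serves all maps in the class. Above it, the solutions of an explicit linear transport problem can be reproduced only on a null set of parameters. The same holds for random perturbations of any map in the class with sufficiently many components. When $n>d$, the threshold is strictly smaller than the value $rn/d$ suggested by metric entropy. The obstruction comes from a Morse–Sard argument applied to the jets of the decoder.

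**Keywords** Reduced order modeling, autoencoders, latent dimension, Morse–Sard theorem, Whitney extension, superpositions of functions

## 1 Introduction

Consider a time-dependent PDE with $p$ parameters. Let $\mathcal G$ send the pair $y=(\boldsymbol\mu,t)\in\mathbb R^d$, $d=p+1$, to the corresponding solution. A POD-DL-ROM [2] first projects the solutions on $N$ modes computed by proper orthogonal decomposition (POD). It then writes the $N$ coefficients as the composition of a reduced map, with $n$ outputs, and a decoder. Since $n$ is much smaller than $N$, it is attractive to place the irregular part of $\mathcal G$ in the reduced map and to keep the decoder smooth.

Brivio, Fresca, Franco and Manzoni [1] turned this idea into a complexity estimate. Their *perfect embedding assumption* asks for an exact autoencoder whose decoder has $s$ derivatives and whose encoder has at least two. Under this assumption, accuracy $\varepsilon$ is reached with
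$$O\big(N\varepsilon^{-n/(s-1)}\log(1/\varepsilon)\big)$$
decoder weights [1, Theorem 3.3]. If $\mathcal G$ has $r$ derivatives, a single network for the POD coefficients (the POD+DNN approach) needs at most $O(N\varepsilon^{-d/r}\log(1/\varepsilon))$ weights. The decoder has the better exponent when
$$s>\frac{rn}{d}+1, \tag{1}$$
see [1, Section 4.1]. The reach of the estimate therefore depends on how many derivatives an exact decoder can have. This paper answers that question in the worst case, for $r>1$.

### 1.1 Literature review and existing results

The closest results known to us are the following.

(i) Franco, Manzoni and Zunino [3] showed that a Lipschitz solution map admits an exact autoencoder with $n=2d+1=2p+3$. Their encoder and decoder are only continuous. A smooth version of this statement is assumed in [1], and again by Kotowski and Ohlberger [4, Assumption 4].

(ii) Approximate reconstruction has been studied for Lipschitz autoencoders in [5], and from a topological viewpoint in [6]. These works do not determine the higher regularity of an exact decoder.

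(iii) Vitushkin's theorem [7] states that some functions of $d$ variables with $r$ derivatives are not superpositions of functions of $n$ variables with $s\ge1$ derivatives if $s>rn/d$. This is the value at which the metric entropy exponents of the two classes agree, and it is the natural guess for our threshold.

(iv) Schmidt-Hieber [8] constructed representations with a fixed, discontinuous inner map which preserve the ratio between smoothness and dimension for Hölder exponents at most one. He observed that his construction loses this property for higher exponents.

We show that for $r>1$ and $n>d$ the ratio cannot be preserved by any inner map into $\mathbb R^n$, and we compute the loss.

Two classical ideas enter the proofs. The negative result uses Morse's decomposition of a zero set [9], in a version with parameters that goes back to Moreira [10]. The positive result follows the principle of Whitney's example [11], in which jets are prescribed on a fractal set and then extended. We recall the extension theorem in the form needed here. The classes $\mathcal C^s$ are defined in Section 2.1.

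**Theorem (Whitney; see [12, Chapter VI, Theorem 4]).** *Let $F\subset\mathbb R^n$ be closed and $s>0$. For each $z\in F$ let $T_z$ be a polynomial of degree less than $s$. Suppose that*
$$\|\partial^\nu T_z(z)\|\le\Lambda,\qquad \|\partial^\nu(T_z-T_{z'})(z)\|\le\Lambda|z-z'|^{s-|\nu|}$$
*for all $z,z'\in F$ and $|\nu|<s$. Then there is $\Psi$ with $\Psi(z)=T_z(z)$ on $F$ and $\|\Psi\|_{\mathcal C^s(\mathbb R^n)}\le C(n,s)\Lambda$.*

The extension is a locally finite linear combination of the $T_z$, and it is estimated by the triangle inequality. The theorem therefore holds, with the same constant, for polynomials with values in a Hilbert space.

### 1.2 Main idea and organization

Write $r=k+\alpha$ with $k\ge1$ an integer and $0<\alpha\le1$. Let $\gamma\in[0,1]$ be the Hölder exponent required of the latent coordinates; for $\gamma=0$ no continuity is required. With the convention $1/0=\infty$, define for $n\ge d$
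$$a_0=\min\Big\{\frac nd,\frac1\gamma\Big\},\qquad a_1=\min\Big\{\frac nd-1,\frac1\gamma\Big\},$$
$$\boxed{\,s_*=\max\{\,r,\ \ a_0,\ \ k-1+a_1,\ \ k+\alpha a_1\,\}.\,} \tag{2}$$
We prove two statements about the identity $\mathcal G=\Psi\circ\phi$ on a box, where $\phi$ is $\gamma$-Hölder with values in $\mathbb R^n$ and $\Psi$ is of class $\mathcal C^s$.

- If $s<s_*$, the identity can be satisfied for every $\mathcal G\in\mathcal C^r$.
- If $s>s_*$ and $\mathcal G$ is *rough* in the sense of Section 2.2, it can hold only on a null set. Rough maps exist in $\mathcal C^r$ for every $r>1$.

We do not decide the endpoint $s=s_*$, except that it is attained when $s_*=r$.

For the second statement, we classify the pairs $(y,z)$ with $\mathcal G(y)=\Psi(z)$ by the order to which derivatives of $\Psi$ reproduce derivatives of $\mathcal G$. If this contact stops before order $k$, a Morse–Sard argument shows that $y$ varies much more slowly than $z$. If it reaches order $k$, roughness gives the same conclusion. The latent set must then be a fractal of large dimension. A second Morse–Sard argument shows that a very smooth decoder has to spend $d$ of its inputs on $y$ itself, so that only $n-d$ are left for the fractal.

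Section 2 fixes the setting. Section 3 contains the decomposition result, the lower bound and the matching construction. Section 4 compares the threshold with existing estimates, and Section 5 verifies roughness in three test cases. Auxiliary results are proved in Appendix A.

## 2 An overview of exact latent representations

### 2.1 Problem formulation

Let $Y=\mathcal P\times\mathcal T\subset\mathbb R^d$ be a compact box with nonempty interior. Let $H$ be a separable real Hilbert space and let $\mathcal G:Y\to H$. The choice $H=\mathbb R^N$ covers the map to the POD coefficients. The choice $H=L^2(\Omega)$ covers the problem before discretization.

For $\sigma>0$, write $\sigma=i+\omega$ with $i$ an integer and $0<\omega\le1$. We denote by $\mathcal C^\sigma$ the space of maps with bounded continuous derivatives up to order $i$ and $\omega$-Hölder derivatives of order $i$, with its usual norm. For integer $\sigma$ this is the class $W^{\sigma,\infty}$ used in [1]. A map is in $\mathcal C^\sigma_{\rm loc}$ if it is in $\mathcal C^\sigma$ near each point. The numbers $r=k+\alpha>1$, $n\ge d$ and $\gamma\in[0,1]$ are fixed throughout.

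**Definition 1.** An *$(n,\gamma,s)$-representation* of $\mathcal G$ on $E\subset Y$ consists of a map $\phi:E\to\mathbb R^n$ and a decoder $\Psi\in\mathcal C^s_{\rm loc}(\mathbb R^n;H)$ such that, for some constant $C$,
$$\mathcal G(y)=\Psi(\phi(y)),\qquad |\phi(y)-\phi(y')|\le C|y-y'|^\gamma\qquad\forall y,y'\in E.$$

For $\gamma=0$ the map $\phi$ is merely bounded. Every map is bounded on each of countably many sets that cover its domain. Hence the conclusion that $E$ is null, once proved for $\gamma=0$, applies to arbitrary maps $\phi$.

If $\mathcal G$ is Lipschitz, an exact autoencoder with a $\mathcal C^s$ decoder and a $\gamma$-Hölder encoder $\Psi'$ gives a representation with $\phi=\Psi'\circ\mathcal G$. The hypotheses of [1, Theorem 3.3] thus fall under the case $\gamma=1$. Conversely, if $\mathcal G$ is bi-Lipschitz, a representation on $Y$ gives the $\gamma$-Hölder encoder $\phi\circ\mathcal G^{-1}$ on the solution manifold.

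### 2.2 A measure of roughness

A lower bound needs a hypothesis saying that $\mathcal G$ has no more than $r$ derivatives. For an operator $P=\sum_{|\nu|\le k}c_\nu\partial^\nu$ with constant real coefficients, set
$$|P|=\max_{|\nu|\le k}|c_\nu|,\qquad [P]=\max_{|\nu|=k}|c_\nu|.$$
A family $(y_i,P_i)_{i=1}^J$, with $y_i\in Y$, is *$\ell$-admissible* if
$$|y_i-y_{i'}|\ge\ell\quad(i\ne i'),\qquad \max_i[P_i]=1,\qquad \max_i|P_i|\le1/\ell.$$

**Definition 2.** Let $\rho>r$ and $J\ge1$. A $k$ times continuously differentiable map $\mathcal G:Y\to H$ is *$(\rho,J)$-rough* if:

(i) $D\mathcal G(y)$ is injective for almost every $y$;

(ii) for all sufficiently small $\ell>0$, every $\ell$-admissible family satisfies
$$\Big\|\sum_{i=1}^JP_i\mathcal G(y_i)\Big\|\ge\ell^{\rho-k}. \tag{3}$$

The map is *$r$-rough* if it is $(\rho,J)$-rough for all $\rho>r$ and all $J$.

Condition (3) says that derivatives of order $k$ at distinct parameter values are quantitatively independent. It is a deterministic relative of local nondeterminism for Gaussian processes [17].

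## 3 Main results

We begin with three auxiliary results, whose proofs are in Appendix A. The first is the form of the Morse decomposition [9, 10] that we need.

**Proposition 1.** *Let $X,H'$ be separable Hilbert spaces, let $U\subset X\times\mathbb R^m$ be open, and let $f\in\mathcal C^\tau_{\rm loc}(U;H')$ with $\tau>0$. Then $f^{-1}(0)$ is a countable union of sets $W$, each having a constant $C$ with the following property. For any $w=(x,\theta)$ and $w'=(x',\theta')$ in $W$, there is a path in $U\cap(\{x\}\times\mathbb R^m)$ from $w$ to a point $\tilde w$ such that:*

- *its length is at most $C|w-w'|$;*
- *$\|f\|\le C|w-w'|^\tau$ along the path;*
- *$|\tilde w-w'|\le C|x-x'|$.*

The second follows from the first and describes a map on its sets of constant rank.

**Proposition 2.** *Let $\pi\in\mathcal C^s_{\rm loc}(\mathbb R^n;\mathbb R^d)$ with $s>1$, and put $b=\min\{1,s-1\}$. Then $\mathbb R^n$ is a countable union of bounded sets, on each of which $D\pi$ has a constant rank $e$ and*
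$$|z-z'|\le C\big(|\pi(z)-\pi(z')|+|\vartheta(z)-\vartheta(z')|\big), \tag{4}$$
$$\operatorname{dist}\big(\pi(z')-\pi(z),\operatorname{Im}D\pi(z)\big)\le C\big(|z-z'|^s+|z-z'|^b\,|\pi(z)-\pi(z')|\big). \tag{5}$$
*Here $\vartheta:\mathbb R^n\to\mathbb R^{n-e}$ is a coordinate projection, and both $\vartheta$ and $C$ depend on the set.*

The third provides fractal latent coordinates.

**Proposition 3.** *If $1<a<a'<m/d$, there are a map $\zeta:Y\to\mathbb R^m$ and constants $c,C>0$ such that*
$$c|y-y'|^{1/a}\le|\zeta(y)-\zeta(y')|\le C|y-y'|^{1/a'}\qquad\forall y,y'\in Y.$$

This is a variant of the snowflake embeddings of Assouad [13]; see [14] for recent bounds. We need the exact target dimension but can afford a small loss in the exponents, so we give a direct proof.

### 3.1 The contact decomposition

Call a set $Z\subset Y\times\mathbb R^n$ *$\kappa$-flat* if there is a constant $C$ with the following property. Whenever a subset of $Z$ has $z$-projection of diameter at most $h$, its $y$-projection is covered by at most $C$ sets of diameter at most $h^\kappa$.

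Since $Y$ is a bounded subset of $\mathbb R^d$, it suffices to check this for small $h$. A constant factor in front of $h^\kappa$ can be absorbed in the number of sets.

**Theorem 3.1.** *Let $\Psi\in\mathcal C^s_{\rm loc}(\mathbb R^n;H)$ with $s>k$. Let $\mathcal G$ be $(\rho,J)$-rough, where $J=1+\#\{\nu\in\mathbb N_0^n:|\nu|<s\}$. If*
$$0<\kappa<\min\Big\{s-k+1,\ \frac{s-k}{\rho-k}\Big\}, \tag{6}$$
*then $Z=\{(y,z)\in\operatorname{int}Y\times\mathbb R^n:\mathcal G(y)=\Psi(z)\}$ is a countable union of $\kappa$-flat sets.*

*Proof.* For $0\le j\le k$, let $Z_j$ be the set of pairs $(y,z)\in\operatorname{int}Y\times\mathbb R^n$ at which
$$P\mathcal G(y)=R\Psi(z) \tag{7}$$
for some nonzero operator $P$ of order exactly $j$ and some operator $R$ of order at most $j$. Both have constant coefficients, and both may depend on the pair. Since $Z\subset Z_0$,
$$Z\subset Z_k\cup\bigcup_{j=0}^{k-1}(Z_j\setminus Z_{j+1}).$$
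In Steps 1 and 2 we fix $j<k$, put $\sigma=s-j>1$, and treat $Z_j\setminus Z_{j+1}$.

*Step 1: a Lipschitz choice of the operators.* Identify operators of order at most $j$ with their coefficient vectors. The linear map
$$\mathsf M(y,z):(P,R)\mapsto P\mathcal G(y)-R\Psi(z)$$
depends on $(y,z)$ in a locally Lipschitz way. Let $\mathsf K(y,z)$ be the orthogonal projector onto its kernel. On a set where the rank of $\mathsf M$ is constant, $\mathsf K$ is locally Lipschitz. Indeed, it is the spectral projector of the matrix $\mathsf M^*\mathsf M$ for the eigenvalue zero, and the other eigenvalues stay locally away from zero.

At each point of $Z_j$ there is a multi-index $\nu$, with $|\nu|=j$, such that the coordinate vector $e_\nu=(\partial^\nu,0)$ satisfies $\mathsf Ke_\nu\ne0$. The pair $(P,R)=\mathsf Ke_\nu$ solves (7), and the coefficient of $\partial^\nu$ in $P$ is $|\mathsf Ke_\nu|^2\neq0$.

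We split $Z_j\setminus Z_{j+1}$ according to $\nu$ and to the rank, and then localize. This gives countably many pieces. On each of them (7) holds with $P$ of order exactly $j$ and with $(P,R)$ a Lipschitz function of $(y,z)$.

*Step 2: contact that stops at order $j$.* Let $A(y)=(\partial^\nu\mathcal G(y))_{|\nu|\le j}$. This is a continuously differentiable map from $Y$ into a finite power $X$ of $H$. We regard its value as an independent variable $x=(x_\nu)\in X$, and define
$$\Theta(x;z,P,R)=\sum_{|\nu|\le j}c_\nu x_\nu-R\Psi(z),\qquad P=\sum_{|\nu|\le j} c_\nu\partial^\nu .$$
The limited regularity of $\mathcal G$ no longer appears, and $\Theta\in\mathcal C^\sigma_{\rm loc}$.

On each piece of Step 1, the lift
$$w(y,z)=\big(A(y);\,z,P(y,z),R(y,z)\big)$$
is Lipschitz and takes values in $\Theta^{-1}(0)$. Apply Proposition 1 to $\Theta$, with $\theta=(z,P,R)$. After a further splitting, the lift of each piece lies in one of the sets $W$.

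Fix $(y',z')$ in such a piece, with lift $w'=(A(y');\theta')$ and $\theta'=(z',P',R')$. Consider the linear map
$$\begin{aligned}\mathsf T(\xi;v,\dot P,\dot R)&=D\Theta(w')\big(DA(y')\xi;\,v,\dot P,\dot R\big)\\&=(\partial_\xi P'+\dot P)\mathcal G(y')-(\partial_vR'+\dot R)\Psi(z').\end{aligned}$$
Here $\partial_\xi P'$ is the composition of $P'$ with the derivative in the direction $\xi$, and $\partial_vR'$ is defined in the same way.

If $\xi\neq0$, then $\partial_\xi P'+\dot P$ has order exactly $j+1$, because its principal symbol is a product of two nonzero polynomials. Since $(y',z')\notin Z_{j+1}$, the kernel of $\mathsf T$ is contained in $\{\xi=0\}$. The domain of $\mathsf T$ is finite-dimensional, so there is $c>0$ with
$$\|\mathsf T(\xi;\dot\theta)\|\ge c|\xi|\qquad\text{for all }\xi,\dot\theta. \tag{8}$$

Let $(y,z)$ be another point of the piece. Proposition 1 gives a point $\tilde w=(A(y);\tilde\theta)$ such that
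$$\|\Theta(\tilde w)\|\le C\big(|y-y'|+|z-z'|\big)^\sigma,\qquad|\tilde w-w'|\le C|y-y'|.$$
By the second inequality and the differentiability of $\Theta$ and $A$,
$$\Theta(\tilde w)=\mathsf T(y-y';\tilde\theta-\theta')+o(|y-y'|).$$
Together with (8), this yields $\frac c2|y-y'|\le C(|y-y'|+|z-z'|)^\sigma$ for $y$ close to $y'$. As $\sigma>1$, we obtain
$$|y-y'|\le C'|z-z'|^\sigma \tag{9}$$
for all points of the piece close enough to $(y',z')$.

The constant and the neighborhood depend on $(y',z')$. For each integer $q$, collect the points $(y',z')$ for which (9) holds with $C'=q$ within distance $1/q$. Cut this collection into countably many sets of diameter at most $1/q$. On each of them (9) holds for all pairs. These sets are $\kappa$-flat, because $\sigma\ge s-k+1>\kappa$.

*Step 3: contact of order $k$.* At each point of $Z_k$ choose a solution of (7) with $[P]=1$. It suffices to prove flatness of the subset where $|P|,|R|,|z|\le q$, for a fixed integer $q$.

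Take a subset of it whose $z$-projection has diameter at most $h\le1$ and contains a point $z_0$. The space
$$V=\operatorname{span}\{\partial^\nu\Psi(z_0):|\nu|<s\}$$
has dimension less than $J$. By Taylor's formula, each vector $P\mathcal G(y)=R\Psi(z)$ associated with the subset lies within $Ch^{s-k}$ of $V$.

Put $\ell=h^\kappa$. Suppose that the subset contains $J$ points whose parameters $y_i$ are at mutual distance at least $\ell$. The projections on $V$ of the corresponding vectors $P_i\mathcal G(y_i)$ are linearly dependent. Hence there are numbers $b_i$, with $\max_i|b_i|=1$, such that
$$\Big\|\sum_{i=1}^Jb_iP_i\mathcal G(y_i)\Big\|\le Ch^{s-k}.$$
For small $h$ the family $(y_i,b_iP_i)$ is $\ell$-admissible. Then (3) gives $h^{\kappa(\rho-k)}\le Ch^{s-k}$, which is false for small $h$ by (6). The $y$-projection is therefore covered by fewer than $J$ balls of radius $h^\kappa$. ∎

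### 3.2 Lower bound for the latent dimension

We now show that a flat set cannot carry a set of parameters of positive measure when $s>s_*$.

**Theorem 3.2.** *Let $r>1$, $n\ge d$, $\gamma\in[0,1]$ and $s>s_*$. There are $\rho>r$ and $J$, depending only on $d,n,r,s,\gamma$, with the following property. If a $(\rho,J)$-rough map has an $(n,\gamma,s)$-representation on $E\subset Y$, then $E$ is Lebesgue null. In particular, this holds for every $r$-rough map.*

*Proof.* By (2), both $s-k+1$ and $(s-k)/\alpha$ exceed $\max\{1,a_1\}$. We can therefore choose $\rho>r$ and a number $\kappa$ satisfying (6) and
$$\kappa>\max\{1,a_1\}.$$
Take $J$ as in Theorem 3.1.

Let $\Pi:H\to\mathbb R^d$ be bounded and linear, and put $\pi=\Pi\circ\Psi$. It suffices to show, for every such $\Pi$, that $\Pi\mathcal G(E)=\pi(\phi(E))$ is null. Indeed, by Definition 2(i), almost all of $Y$ is covered by countably many open sets on each of which some $\Pi\mathcal G$ is a diffeomorphism.

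Discard $\partial Y$ and split $E$ into countably many parts. By Theorem 3.1, we may assume that the graph of $\phi$ is $\kappa$-flat. We may also assume that $W=\phi(E)$ lies in one of the sets of Proposition 2, with rank $e$. Since $\Pi\mathcal G$ is Lipschitz, flatness gives:

(F) *If $W'\subset W$ has diameter at most $h$, then $\pi(W')$ is covered by a bounded number of sets of diameter at most $h^\kappa$.*

We estimate the outer measure of $\pi(W)$ in three cases.

*Case 1: $\gamma\kappa>1$.* Divide $E$ into $O(\delta^{-d})$ parts of diameter at most $\delta$. Their images under $\phi$ have diameter $O(\delta^\gamma)$. By (F), the outer measure of $\pi(W)$ is $O(\delta^{d(\gamma\kappa-1)})$, which tends to zero with $\delta$.

*Case 2: $e<d$ and $\gamma s>1$.* Use the same parts. The image of each under $\pi\circ\phi=\Pi\mathcal G$ has diameter $O(\delta)$. By (5), it lies within $O(\delta^{\gamma s}+\delta^{1+\gamma b})=o(\delta)$ of an affine subspace of dimension $e$. Each image thus has outer measure $o(\delta^d)$, uniformly, and $\pi(W)$ is null.

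*Case 3: the remaining situations.* Now $\gamma\kappa\le1$, so $\kappa>a_1$ implies $\kappa+1>n/d$. If $e<d$, then also $\gamma s\le1$, so $s>a_0$ implies $s>n/d$. Consequently the number
$$\lambda=\begin{cases}\kappa+1,&e=d,\\ \min\{s,\kappa+1\},&e<d\end{cases}$$
satisfies $\lambda>n/d$.

Let $h$ be small. Cover $\vartheta(W)$ by $O(h^{-(n-e)})$ sets $Q$ of diameter at most $h$, and put $W_Q=W\cap\vartheta^{-1}(Q)$. Suppose that a subset of $W_Q$ has $\pi$-image of diameter at most $\delta$, where $h\le\delta\le1/2$. By (4), the subset has diameter $O(\delta)$. By (F), it splits into at most $C_0$ subsets whose images have diameter at most $\delta^\kappa$. The constant $C_0$ is independent of $h$, $\delta$ and $Q$.

Start from a bounded number of subsets with $\delta=1/2$, and repeat this splitting. Since $\kappa>1$, the images have diameter at most $h$ after $O(\log\log(1/h))$ rounds. Perform one more round, with $\delta=h$. We have then split $W_Q$ into $O(|\log h|^c)$ subsets, for a fixed $c$. Each has diameter $O(h)$ and an image of diameter at most $h^\kappa$.

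If $e=d$, such an image has outer measure $O(h^{\kappa d})=O(h^{\lambda d-e})$. If $e<d$, then by (5) it lies within $O(h^s+h^{b+\kappa})=O(h^\lambda)$ of an $e$-dimensional disc of radius $h^\kappa\le h^{\lambda-1}$. Its outer measure is again
$$O\big(h^{(\lambda-1)e+\lambda(d-e)}\big)=O(h^{\lambda d-e}).$$
Summing over all subsets and all $Q$, we bound the outer measure of $\pi(W)$ by
$$Ch^{-(n-e)}\,|\log h|^c\,h^{\lambda d-e}=Ch^{\lambda d-n}|\log h|^c.$$
This tends to zero with $h$. ∎

The obstruction persists for approximate representations whose norms stay bounded.

**Corollary 3.3.** *Let $s>s_*$, and let $\mathcal G$ be $(\rho,J)$-rough with $\rho,J$ as in Theorem 3.2. For every $\Lambda>0$ there is $\varepsilon_0>0$ such that*
$$\|\mathcal G-\Psi\circ\phi\|_{L^2(Y;H)}\ge\varepsilon_0$$
*whenever $\|\Psi\|_{\mathcal C^s(\mathbb R^n;H)}\le\Lambda$ and $\phi:Y\to\mathbb R^n$ is measurable with $|\phi(y)-\phi(y')|\le\Lambda|y-y'|^\gamma$.*

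*Proof.* Suppose that the error tends to zero along a sequence $(\phi_i,\Psi_i)$. After translations of the latent space, the $\phi_i$ are uniformly bounded. Along a subsequence, $\Psi_i(\phi_i(y))\to\mathcal G(y)$ for all $y$ in a set $E$ of full measure.

Apply the Arzelà–Ascoli theorem to $\langle\partial^\nu\Psi_i,v\rangle$, for $|\nu|<s$ and $v$ in a countable dense subset of $H$. Along a further subsequence, $\partial^\nu\Psi_i(z)$ converges weakly for every $z$. The bounds on the derivatives and on their Taylor remainders pass to weak limits. Hence the pointwise weak limit $\Psi$ of $\Psi_i$ belongs to $\mathcal C^s$.

If $\gamma>0$, pass to a subsequence along which $\phi_i$ converges uniformly to a $\gamma$-Hölder map $\phi$. If $\gamma=0$, let $\phi(y)$ be any cluster point of $(\phi_i(y))$. The $\Psi_i$ are uniformly Lipschitz, so $\Psi(\phi(y))=\mathcal G(y)$ on $E$. This contradicts Theorem 3.2. ∎

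**Remark 1.** An orthonormal POD basis defines an isometry $\mathbf V:\mathbb R^N\to H$. Corollary 3.3 applies to $\mathbf V\circ\Psi$, so $\varepsilon_0$ does not depend on $N$, on the mesh or on the snapshots. It also bounds the relative error of [1] from below by $\varepsilon_0/\max_Y\|\mathcal G\|$. Unlike the lower bound of [1, Theorem 3.2], this one does not decay when POD modes are added.

### 3.3 Upper bound for the latent dimension

The next result shows that Theorem 3.2 is sharp. It needs no roughness assumption.

**Theorem 3.4.** *Let $r>1$, $n\ge d$ and $\gamma\in[0,1]$. Suppose that $0<s<s_*$ or that $s=r$. There are a continuous, injective, $\gamma$-Hölder map $\phi:Y\to\mathbb R^n$ and a constant $C$, both independent of $H$, such that every $\mathcal G\in\mathcal C^r(Y;H)$ can be written as*
$$\mathcal G=\Psi\circ\phi,\qquad\|\Psi\|_{\mathcal C^s(\mathbb R^n;H)}\le C\|\mathcal G\|_{\mathcal C^r(Y;H)}.$$

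*Proof.* The statement for $s=r$ implies it for smaller $s$, so assume $s\ge r$. By (2), at least one row of the following table applies. The last row is not needed for $k=1$, because $a_1\le a_0$.

| Case | $\phi(y)$ | $j$ | $\omega$ | $a$ |
|---|---|---|---|---|
| $s=r$ | $(y,0)$ | $k$ | $\alpha$ | $1$ |
| $s<a_0$ | $\zeta(y)$ | $0$ | $1$ | in $(1,a_0)$ |
| $s<k+\alpha a_1$ | $(y,\zeta(y))$ | $k$ | $\alpha$ | in $(1,a_1)$ |
| $s<k-1+a_1$, $k\ge2$ | $(y,\zeta(y))$ | $k-1$ | $1$ | in $(1,a_1)$ |

The intervals are nonempty because $s\ge r$. Choose $a$ close enough to the right endpoint that $s\le j+a\omega$. The map $\zeta$ comes from Proposition 3, with $m=n$ in the second row and $m=n-d$ in the last two. We take $a'>a$ in the same interval as $a$, so that $1/a'>\gamma$. In all four cases $\phi$ is continuous and $\gamma$-Hölder, and
$$|y-y'|\le C|\phi(y)-\phi(y')|^a,\qquad j<s\le j+a\omega,\qquad j+\omega\le r.$$

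At the point $\phi(y)$, prescribe the Taylor polynomial of degree $j$ of $\mathcal G$ at $y$. Regard it as a polynomial $T_y$ on $\mathbb R^n$ that depends only on the first $d$ coordinates. It is constant if $j=0$. If $j\geq1$, the first $d$ coordinates of $\phi(y)$ are $y$.

For $|\nu|\le j$, Taylor's formula gives
$$\begin{aligned}\|\partial^\nu(T_y-T_{y'})(\phi(y))\|&\le C\|\mathcal G\|_{\mathcal C^r}|y-y'|^{j+\omega-|\nu|}\\&\le C\|\mathcal G\|_{\mathcal C^r}|\phi(y)-\phi(y')|^{s-|\nu|}.\end{aligned}$$
The last step uses the boundedness of $\phi(Y)$ and the inequalities
$$a(j+\omega-|\nu|)\ge j-|\nu|+a\omega\ge s-|\nu|.$$
For $|\nu|>j$ the left-hand side vanishes. Moreover, $\|\partial^\nu T_y(\phi(y))\|\le C\|\mathcal G\|_{\mathcal C^r}$ for all $\nu$. Whitney's theorem on the compact set $\phi(Y)$ now provides $\Psi$. ∎

**Remark 2.** The POD coefficients satisfy $\mathbf V^T\mathcal G=(\mathbf V^T\Psi)\circ\phi$, with bounds independent of $N$. If $\mathcal G$ is injective, $\phi\circ\mathcal G^{-1}$ is a continuous encoder on $\mathcal G(Y)$. For a noninjective map, the theorem provides the reduced map and the decoder, but it does not assert that an encoder exists.

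## 4 Comparison with existing estimates

In this section the threshold refers to $r$-rough maps in $\mathcal C^r$, to which both Theorem 3.2 and Theorem 3.4 apply.

### 4.1 Regular and irregular encoders

For $\gamma=1$, formula (2) gives $s_*=r$ for every $n$. With a Lipschitz encoder, as in [1, Theorem 3.3], the decoder therefore cannot be smoother than the solution map. Any gain requires latent coordinates that are not Lipschitz.

For $\gamma=0$ the formula becomes
$$s_*=\begin{cases}\max\{r,\ n/d\},&1<r\le2,\\ r,&r\ge2,\ \ n\le2d,\\ k+\max\{n/d-2,\ \alpha(n/d-1)\},&r\ge2,\ \ n>2d.\end{cases}$$
For $r\ge2$, nothing is gained up to $n=2p+2$. At the value $n=2p+3$ used in [1], the gain is at most $1/(p+1)$ of a derivative. For integer $r\geq 2$, each further derivative costs $p+1$ latent variables.

When $n>2d$, the threshold also has plateaus as a function of $r$. For instance, it equals $n/d$ on the whole range $1<r\le2$.

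### 4.2 POD-DL-ROMs and POD+DNNs

If $n>d$, each of the four terms in (2) is strictly smaller than $rn/d$. If $n=d$, then $s_*=r$. Condition (1) therefore fails for rough maps in every latent dimension $n\geq d$. The table shows the gap for $p=1$ and $n=5$.

| $r$ | 1.5 | 2 | 2.5 | 3 | 4 |
|---|---|---|---|---|---|
| $s_*$ for $\gamma=1$ | 1.5 | 2 | 2.5 | 3 | 4 |
| $s_*$ for $\gamma=0$ | 2.5 | 2.5 | 2.75 | 3.5 | 4.5 |
| $rn/d+1$ | 4.75 | 6 | 7.25 | 8.5 | 11 |

Improving the decoder exponent of [1] from $n/(s-1)$ to $n/s$ would not change this conclusion. The infimum of $n/s$ over exact decoders is $n/s_*$. It equals the POD+DNN exponent $d/r$ when $n=d$ and is strictly larger when $n>d$. For $\gamma=0$ it tends to $d$ as $n\to\infty$.

These statements delimit the hypothesis of [1, Theorem 3.3] and do not contradict that theorem. They are not lower bounds on the number of weights of arbitrary networks.

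### 4.3 Superpositions with a fixed inner map

The threshold also answers a question about scalar functions.

**Corollary 4.1.** *Let $r>1$ and $n\ge d$. Consider the values of $s$ for which there is one $\gamma$-Hölder map $\phi:Y\to\mathbb R^n$ such that every $f\in\mathcal C^r(Y;\mathbb R)$ equals $F\circ\phi$ for some $F\in\mathcal C^s(\mathbb R^n)$. Their supremum is $s_*$.*

*Proof.* Theorem 3.4 covers all $s<s_*$. If $s>s_*$, take $\rho$ and $J$ from Theorem 3.2. Proposition 5 below gives a $(\rho,J)$-rough map in $\mathcal C^r(Y;\mathbb R^N)$ for some $N$. Representing its $N$ components with the same $\phi$ would contradict Theorem 3.2. ∎

For $n>d$, representations of this form thus stop strictly before Vitushkin's value $rn/d$, even when the inner map is discontinuous.

## 5 Test cases

### 5.1 A linear transport problem

Let $Y=[0,1]^d$ and $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, with normalized measure. Consider
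$$\frac{\partial u}{\partial t}+\frac{\partial u}{\partial x_d}=0,\qquad u(x,\boldsymbol\mu,0)=u_0\big(x-(\boldsymbol\mu,0)\big),$$
where
$$u_0(x)=\sum_{m\in\mathbb Z^d}c_me^{im\cdot x},\qquad c_m=\frac{(1+|m|)^{-r-d/2}}{\log(2+|m|)}.$$
The solution map is $\mathcal G(y)=u_0(\cdot-y)$. Its norm in $L^2(\Omega)$ is a positive constant.

**Proposition 4.** *The map $\mathcal G:Y\to L^2(\Omega)$ belongs to $\mathcal C^r$, is bi-Lipschitz, and is $r$-rough.*

*Proof.* Since $\sum c_m^2(1+|m|)^{2r}<\infty$, the datum lies in the Sobolev space $H^r(\Omega)$. Parseval's identity and the bound $|e^{im\cdot v}-1|\le2|m|^\alpha|v|^\alpha$ give $\mathcal G\in\mathcal C^r$.

For a smooth real function $f$ on $\Omega$, let $w_f$ have Fourier coefficients $\hat f(m)/c_m$. Since $u_0$ is even,
$$\langle\mathcal G(y),w_f\rangle=f(y),\qquad\|w_f\|_{L^2}\le C_{\rho'}\|f\|_{H^{\rho'+d/2}}\quad\text{for every }\rho'>r.$$
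Choose functions $f$ that agree on $Y$ with the coordinates. This gives a bounded linear map $\Pi$ with $\Pi\mathcal G(y)=y$. Hence $\mathcal G$ is bi-Lipschitz and $D\mathcal G$ is injective.

Fix $r<\rho'<\rho$ and an $\ell$-admissible family with $\ell<1$. After relabeling, $P_1$ has a coefficient $\pm1$ at some $\partial^\nu$ with $|\nu|=k$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $y^\nu/\nu!$ near the origin. Put $f(y)=\ell^k\chi((y-y_1)/\ell)$. Then
$$\Big\langle\sum_iP_i\mathcal G(y_i),w_f\Big\rangle=\sum_iP_if(y_i)=\pm1,\qquad\|f\|_{H^{\rho'+d/2}}\le C\ell^{k-\rho'}.$$
The norm in (3) is thus at least $c\,\ell^{\rho'-k}$, which exceeds $\ell^{\rho-k}$ for small $\ell$. ∎

For this PDE, $s_*$ is therefore the supremum of the decoder regularities of exact autoencoders with $n$ latent variables and a $\gamma$-Hölder encoder.

### 5.2 Random perturbations with finitely many coefficients

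Roughness is also typical in finite dimension. The proof combines a small-ball estimate with a union bound, as in the embedding theorems of Hunt and Kaloshin [16].

**Proposition 5.** *Let $\rho>r$ and $J\ge1$. There is $N_0=N_0(d,r,\rho,J)$ such that, for every $N\ge N_0$, there is a random map $\Xi$, uniformly bounded in $\mathcal C^r(Y;\mathbb R^N)$, with the following property. For every $\mathcal G_0\in\mathcal C^r(Y;\mathbb R^N)$ and every $\epsilon>0$, the map $\mathcal G=\mathcal G_0+\epsilon\,\Xi$ is almost surely $(\rho,J)$-rough.*

*Proof.* Let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $Y$. For $|\nu|=k$, let $\chi_\nu$ be smooth, supported in $\{|y|<3\}$, and equal to $y^\nu/\nu!$ on $\{|y|\le2\}$. Take independent vectors $\xi$, uniformly distributed in the unit ball of $\mathbb R^N$, and set
$$\Xi(y)=\sum_{|\nu|=1}y^\nu\xi_\nu+\sum_{j\ge1}\frac{2^{-jr}}{j^2}\sum_{v\in\mathcal N_j}\sum_{|\nu|=k}\chi_\nu\big(2^j(y-v)\big)\,\xi_{j,v,\nu}.$$
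The supports at each level have bounded overlap, so level $j$ has $\mathcal C^r$ norm $O(j^{-2})$.

For fixed $y$, the linear term ensures that the matrix $D\mathcal G(y)$ has a density. If $N\ge d$, it is almost surely injective. Fubini's theorem then gives condition (i) of Definition 2.

Fix $\ell=2^{2-j}$ and an $\ell$-admissible family, and put $S=\sum_iP_i\mathcal G(y_i)$. After relabeling, $P_1$ has a coefficient $\pm1$ at some $\partial^\nu$ with $|\nu|=k$. Choose $v\in\mathcal N_j$ within $2^{-j}$ of $y_1$. The corresponding bump vanishes near all the other $y_i$. The coefficient of $\xi_{j,v,\nu}$ in $S$ is therefore $\pm\epsilon j^{-2}2^{-j\alpha}$. Put $\eta=(2\ell)^{\rho-k}$. Conditioning on the other random vectors, we obtain
$$\mathbb P\{\|S\|\le2\eta\}\le\big(2\eta\,\epsilon^{-1}j^22^{j\alpha}\big)^N\le C\ell^{N(\rho-r)/2}.$$

The $\ell$-admissible families form a set of diameter $O(1/\ell)$ in a space whose dimension depends only on $d,k,J$. Moving a family by $\delta\le1$ changes $S$ by at most $C\ell^{-1}\delta^\alpha$, for every realization. Hence there is a deterministic collection of $O(\ell^{-c})$ admissible families that approximates every value of $S$ within $\eta$. The exponent $c=c(d,r,\rho,J)$ does not depend on $N$.

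Suppose that $N(\rho-r)/2>c$. By a union bound and the Borel–Cantelli lemma, almost surely $\|S\|\ge(2\ell)^{\rho-k}$ for all small dyadic $\ell$ and all $\ell$-admissible families. A family that is $\ell'$-admissible, with $\ell\le\ell'<2\ell$, is also $\ell$-admissible. This proves (3) at all small scales. ∎

For fixed $n$ and $s>s_*$, and for $N$ large enough, the maps with no $(n,\gamma,s)$-representation on $Y$ are thus dense in $\mathcal C^r(Y;\mathbb R^N)$.

### 5.3 The benchmark operator

Finally we consider the benchmark of [1, Section 5.1],
$$u_\beta(x,\boldsymbol\mu)=\mu_3|x-\mu_1|^\beta e^{-\mu_2x},\qquad x\in(0,1).$$
We restrict it to the segment $\mu_2=0$, $\mu_3=1$, $\mu_1=y\in[1/4,3/4]$.

**Proposition 6.** *Let $\beta>1/2$ not be an even integer. The map $\mathcal G(y)=|\cdot-y|^\beta$ from $[1/4,3/4]$ to $L^2(0,1)$ is $r$-rough with $r=\beta+1/2$.*

*Proof.* Since $\beta-k>-1/2$, the map is $k$ times continuously differentiable in $L^2$. Its first derivative never vanishes.

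For $0\le j\le k$, let $g_j$ be the $j$th derivative of $|x|^\beta$. These functions are homogeneous of distinct degrees, and none is a polynomial. They are therefore linearly independent modulo polynomials on $(-1,1)$. For any integer $M$, there is $w_0\in L^2(-1,1)$ with $\langle g_k,w_0\rangle=1$ that is orthogonal to $g_0,\dots,g_{k-1}$ and to all polynomials of degree less than $M$. Extend it by zero.

Given $\rho>r$, choose $\eta>0$ with $(1+\eta)(r-k)<\rho-k$. Take an $\ell$-admissible family with $[P_1]=1$ and $\ell$ small. Put $\delta=\ell^{1+\eta}$ and $w=\delta^{-1/2}w_0((\cdot-y_1)/\delta)$. By homogeneity,
$$|\langle P_1\mathcal G(y_1),w\rangle|=\delta^{r-k}.$$
For $i\ne1$, the $M$th spatial derivative of $P_i\mathcal G(y_i)$ is $O(\ell^{-1-k-M})$ on the interval $[y_1-\delta,y_1+\delta]$. The vanishing moments give
$$|\langle P_i\mathcal G(y_i),w\rangle|\le C\ell^{\eta M-k-1}.$$
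For $M$ large, these terms are $o(\delta^{r-k})$. Since $\|w\|=\|w_0\|$, inequality (3) follows. ∎

Apply Theorem 3.2 on this segment, with $d=1$ and $\gamma=1$. An exact autoencoder for the benchmark in $L^2(0,1)$, with a Lipschitz encoder, must have
$$s\le\beta+\tfrac12$$
in every latent dimension.

The same restriction holds for approximations whose error tends to zero while the norms in Corollary 3.3 stay bounded, with $\gamma=1$ and $n$ fixed. Indeed, the limit constructed in the proof of that corollary is exact everywhere by continuity, so it can be restricted to the segment.

For $\beta=3/2,\ 7/3,\ 3$ the bounds are $2,\ 17/6,\ 7/2$. The criterion used in [1, Section 5.1] asks for $s>8/3,\ 13/3,\ 6$, respectively. With a Lipschitz encoder it cannot be met with constants uniform in the discretization. This statement does not concern results computed on one fixed mesh.

## Conclusions

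For solution maps of class $\mathcal C^r$ on a $d$-dimensional box, with $r>1$ and $n\ge d$, formula (2) gives the worst-case threshold for the regularity of an exact decoder. In particular:

(i) Lipschitz latent coordinates give no gain over $r$;

(ii) irregular latent coordinates can give a gain, but for integer $r\ge2$ the threshold is only $\max\{r,r-2+n/d\}$;

(iii) the worst case is realized by a linear transport equation. For each $s>s_*$, the obstruction also holds for randomly perturbed maps with sufficiently many coefficients.

An advantage derived from the perfect embedding assumption must therefore use more than the regularity of the solution map, for example that it is rough in only a few of its parameters. We have not determined what happens at $s=s_*>r$, nor the rate at which the error floor of Corollary 3.3 decreases as $\Lambda$ grows.

## Appendix A Additional proofs

### A.1 Proof of Proposition 1

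We argue by induction on $m+\lceil\tau\rceil$. By separability, it suffices to decompose the sets considered below near each of their points.

If $m=0$, take the constant path. If $\tau\le1$, work in a product of balls on which $f$ is $\tau$-Hölder, and take the segment from $(x,\theta)$ to $(x,\theta')$.

Let $m\ge1$ and $\tau>1$. Consider first the zeros of $f$ at which $\partial_\theta f=0$. The induction hypothesis applies to $\partial_\theta f\in\mathcal C^{\tau-1}_{\rm loc}$. It gives pieces and paths of length at most $C|w-w'|$, along which $\|\partial_\theta f\|\le C|w-w'|^{\tau-1}$. The variable $x$ is constant on these paths and $f(w)=0$. Integration gives $\|f\|\le C^2|w-w'|^\tau$ along them.

At any other zero, after reordering the coordinates, some scalar function $g=\langle f,v\rangle$ has $\partial_{\theta_m}g\ne0$. By the implicit function theorem, the nearby zeros of $f$ lie in the image of a graph map
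$$\Gamma(x,\hat\theta)=\big(x,\hat\theta,\chi(x,\hat\theta)\big),\qquad\hat\theta\in\mathbb R^{m-1}.$$
On a small ball, $\Gamma$ is of class $\mathcal C^\tau$ and bi-Lipschitz, and it preserves $x$. Apply the induction hypothesis to $f\circ\Gamma\in\mathcal C^\tau_{\rm loc}$. The images under $\Gamma$ of the resulting pieces and paths have the three required properties. ∎

### A.2 Proof of Proposition 2

Fix a point at which $D\pi$ has rank $e$. Choose $e$ components $x$ of $\pi$ and $n-e$ coordinates $\theta=\vartheta(z)$ such that $z\mapsto(x,\theta)$ has an invertible differential there. This map is a bi-Lipschitz $\mathcal C^s$ diffeomorphism from a bounded neighborhood of the point onto a box. This proves (4) on the neighborhood.

In the new coordinates, the points of rank $e$ are the zeros of $\partial_\theta\pi$. Apply Proposition 1 to $\partial_\theta\pi$, with $\tau=s-1$. For $w,w'$ in one piece, integration along the path gives
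$$|\pi(\tilde w)-\pi(w)|\le C|w-w'|^s.$$
The segment from $\tilde w$ to $w'$ has length at most $C|x-x'|$ and lies within $C|w-w'|$ of $w$. Since $D\pi$ is $b$-Hölder,
$$\pi(w')-\pi(\tilde w)=D\pi(w)(w'-\tilde w)+O\big(|w-w'|^b|x-x'|\big).$$
We have $|x-x'|\le|\pi(w)-\pi(w')|$, and the image of $D\pi$ is unchanged by the change of coordinates. Adding the two estimates proves (5). For each $e$, countably many such neighborhoods cover the points of rank $e$. ∎

### A.3 Proof of Proposition 3

We iterate a folding of a slab into itself. The elementary fold is the familiar snake map; compare [15].

Call a map $F$ *tame* with constant $C\ge1$ if
$$C^{-1}\min\{1,|u-u'|\}\le|F(u)-F(u')|\le C|u-u'|.$$
A composition of tame maps is tame, with the product of the constants. The product of a tame map with an identity map is tame with the same constant.

*A planar fold.* Let $K\ge6$. Join the segments $\{4i\}\times[5/2,K-5/2]$, $i\in\mathbb Z$, alternately at the top and at the bottom by semicircles of radius 2. Parametrize the resulting curve $\Gamma$ with constant speed $(K-5+2\pi)/(4K)\in[1/4,1/3]$, so that its first coordinate is $x/K+O(1)$. Let $\mathbf n$ be a continuous unit normal, and put
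$$f_K(x,v)=\Gamma(x)+(v-\tfrac12)\,\mathbf n(x).$$
This map sends $\mathbb R\times[0,1]$ into $\mathbb R\times[0,K]$.

On the wider strip $|v-\frac12|\le\frac32$, it is a piecewise smooth homeomorphism onto the closed $\frac32$-neighborhood of the curve, which is a union of rectangles and half-annuli. Its differential and the inverse of its differential are bounded by absolute constants. A segment of length at most one that starts in $f_K(\mathbb R\times[0,1])$ stays in this neighborhood, so it lifts to a path of comparable length. Thus $f_K$ is tame on $\mathbb R\times[0,1]$, with an absolute constant.

For $w\ge1$, the rescaled map $wf_K(\cdot/w)$ is tame with the same constant. It sends $\mathbb R\times[0,w]$ into $\mathbb R\times[0,wK]$, and its first component is $x/K+O(w)$.

*Folding a slab.* Let $S=\mathbb R^d\times[0,1]^{m-d}$. For each pair consisting of one of the first $d$ coordinates and one of the last $m-d$, apply one rescaled fold, with $w$ the current width in the second coordinate. The composition is a tame map
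$$F_0:S\to\mathbb R^d\times[0,K^d]^{m-d},$$
with a constant $C_0$ independent of $K$. Its first $d$ components are $y/K^{m-d}+O(K^d)$.

Fix $\bar a\in(a,a')$, and put
$$L=K^{(m-d)/(\bar a-1)},\qquad M=LK^{m-d}=L^{\bar a},\qquad F=F_0/L.$$
Since $\bar a<m/d$, we have $L\ge K^d$. Hence $F$ maps $S$ into itself, and $|F(My,0)-(y,0)|\le C_1$ for all $y\in\mathbb R^d$ and some constant $C_1$. Choose $K$ so large that
$$L/C_0\ge\max\{2,M^{1/a'}\},\qquad C_0L\le M^{1/a}.$$

*Iteration.* Let $F^i$ be the $i$th iterate of $F$, and put $\zeta_i(y)=F^i(M^iy,0)$. Since $F$ is $(C_0/L)$-Lipschitz, we have $|\zeta_{i+1}-\zeta_i|\le2^{-i}C_1$. The uniform limit $\zeta:\mathbb R^d\to S$ satisfies
$$|\zeta(y)-(y,0)|\le2C_1,\qquad\zeta(y)=F^i\big(\zeta(M^iy)\big).$$

Given distinct $y,y'\in Y$, let $i\ge0$ be the least integer with $M^i|y-y'|\ge4C_1+1$. Then $M^{-i}$ is comparable to $|y-y'|$, and
$$1\le|\zeta(M^iy)-\zeta(M^iy')|\le C.$$
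Applying $F$ a total of $i$ times, we obtain
$$M^{-i/a}\le(C_0L)^{-i}\le|\zeta(y)-\zeta(y')|\le C(C_0/L)^i\le CM^{-i/a'}.$$
This proves the proposition. ∎

## References

[1] S. Brivio, S. Fresca, N. R. Franco, A. Manzoni. Error estimates for POD-DL-ROMs: a deep learning framework for reduced order modeling of nonlinear parametrized PDEs enhanced by proper orthogonal decomposition. arXiv:2305.04680, 2023.

[2] S. Fresca, A. Manzoni. POD-DL-ROM: enhancing deep learning-based reduced order models for nonlinear parametrized PDEs by proper orthogonal decomposition. *Comput. Methods Appl. Mech. Engrg.* 388 (2022), 114181.

[3] N. R. Franco, A. Manzoni, P. Zunino. A deep learning approach to reduced order modelling of parameter dependent partial differential equations. *Math. Comp.* 92 (2023), 483–524.

[4] D. Kotowski, M. Ohlberger. A new adaptive deep learning based reduced order model for hybrid-type parabolic PDEs: rigorous error analysis and applications. arXiv:2604.22512, 2026.

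[5] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22 (2022), 607–648.

[6] M. D. Kvalheim, E. D. Sontag. Why should autoencoders work? arXiv:2310.02250, 2023.

[7] A. G. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95 (1954), 701–704.

[8] J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* 137 (2021), 119–126.

[9] A. P. Morse. The behavior of a function on its critical set. *Ann. of Math.* 40 (1939), 62–70.

[10] C. G. T. de A. Moreira. Hausdorff measures and the Morse–Sard theorem. *Publ. Mat.* 45 (2001), 149–162.

[11] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1 (1935), 514–517.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[13] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111 (1983), 429–448.

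[14] A. Naor, K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.

[15] L. Guth. The width-volume inequality. *Geom. Funct. Anal.* 17 (2007), 1139–1179.

[16] B. R. Hunt, V. Yu. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12 (1999), 1263–1275.

[17] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23 (1973), 69–94.
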